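# Naive Bayes on Data Sets with a Given Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Roth explained the success of naive Bayes by counting: almost all data sets with given marginals are close to the product distribution. On those data sets, however, the best achievable error is the one that the product model predicts. The argument says nothing about data that are easier or harder than this, such as noise-free data.

We ask how naive Bayes performs on almost all data sets with given marginals *and a given optimal error* $\epsilon$. For two balanced classes and many weak binary features there is a sharp threshold. Let $\mu^2$ be the sum of the squared correlations between the features and the label. If $\mu^2\ge\frac2\pi(1-2\epsilon)^2$, naive Bayes has error $\epsilon+o(1)$ on almost all such data sets. Otherwise, on almost all of them, every linear classifier is worse than $\epsilon$ by a constant. The optimal error may be the Bayes error, or the best error in any sufficiently rich class whose VC dimension is small compared with the sample size. We also count these data sets and study the effect of adding strong features.

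## 1 Introduction

The naive Bayes classifier is built from the class-conditional marginals of the data, as if the features were independent given the label. It often competes with much richer classifiers on data where this assumption is plainly false. Garg and Roth [9] proposed a counting explanation. Among data sets of size $n$ with given marginals, the fraction at Kullback-Leibler distance $D$ from the product distribution decays exponentially in $nD$. The assumption is therefore nearly true on most data sets.

This argument covers only one level of difficulty. The marginals determine a *nominal error* $\epsilon_0$, the Bayes error of the product model, and a data set close to that model has optimal error close to $\epsilon_0$. Suppose that $\epsilon_0$ is 16%, and we learn that some classifier, perhaps a neural network, fits the data perfectly. The data set is then one of the exponentially rare exceptions. What should we now expect of naive Bayes?

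We show that, with many weak features, its error tends to zero on almost all such data sets. This holds whenever $\epsilon_0\le\Phi(-\sqrt{2/\pi})\approx21.2\%$. For larger $\epsilon_0$, almost every noise-free data set is far from linearly separable. More generally, we find the threshold for every value of the optimal error. Above it, typical data sets can stay at a constant distance from the product model, and yet naive Bayes pays no penalty.

Domingos and Pazzani [7] showed that naive Bayes can be optimal without independence, and Zhang [15] gave conditions under which dependencies cancel. Bounds on its loss are known for nearly deterministic features [8, 14] and for two features [11]. Bshouty and Long [1] proved that linear classifiers are nearly optimal in a hidden variable model. We assume no form for the dependence, and count the data sets on which optimality holds. Chen and El Alaoui [2] study a complementary problem, in which the data are fixed and the interpolating classifiers are counted. To our knowledge, the question asked here has not been studied.

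Two earlier ideas underlie the analysis. The first is entropy concentration [5, 13]. Its usual forms concern a convex constraint on a fixed space. Here the constraint is not convex, the instance space may be much larger than the sample, and a growing number of marginals must be matched exactly. The second is the $2/\pi$ theorem [10, 12]. Under the uniform distribution, a Boolean function with small degree-one Fourier coefficients has degree-one weight at most about $2/\pi$, and near equality forces it to be close to a halfspace. This is the source of our constant. Above the threshold, the distribution of the instances must itself depart from a product, and the count determines how.

As in [9], we do not claim that real data are drawn uniformly. All errors are measured on the data set itself.

## 2 Preliminaries

A *data set* is a sequence of $n$ examples $(x,y)\in\{0,1\}^{M+K}\times\{\pm1\}$, half with each label. We write $\langle\cdot\rangle$ for an average over its examples and $\mathrm{err}(h)$ for the fraction that $h$ misclassifies. The first $M$ features are *weak*. The last $K$, denoted $u$, are *strong*. Theorems 1 and 2 have $K=0$, while the lemmas hold for any fixed $K$.

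Fix the marginals $p_i^y$, the fraction of class $y$ with $x_i=1$. Let $\Omega$ be the set of data sets with these marginals, and $\Pr$ the uniform distribution on $\Omega$. Let $P_y$ be the product distribution with marginals $p^y$, let $Q_y$ be its restriction to the weak features, and put $P(x,y)=\frac12P_y(x)$. Define
$$\bar p_i=\tfrac12(p_i^++p_i^-),\quad \sigma_i^2=\bar p_i(1-\bar p_i),\quad z_i=\frac{x_i-\bar p_i}{\sigma_i},\quad \rho_i=\langle yz_i\rangle=\frac{p_i^+-p_i^-}{2\sigma_i}.$$
Thus $\rho_i$ is the correlation of feature $i$ with the label.

**Definition 1 (Standing assumptions).** Limits are taken as $M\to\infty$ with $M\ln n=o(n)$. All marginals are multiples of $2/n$ in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$. The strong marginals converge, and
$$\max_{i\le M}|\rho_i|\to0,\qquad \sum_{i\le M}\rho_i^2\to\mu^2,\qquad 0<\mu<\infty .$$

A *slab* is a classifier that predicts $+1$ exactly when an affine function of $x$ lies in a given interval. Linear classifiers are slabs.

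**Definition 2 (Optimal error).** Let $\mathcal H$ be a class of classifiers that contains all slabs and has VC dimension $o(n)$. For each data set choose $\hat f\in\mathcal H$ of least error, and put $\mathrm{opt}=\mathrm{err}(\hat f)$. For fixed $0\le\epsilon<\frac12$ let
$$\Omega_\epsilon=\{\text{data sets in }\Omega:\ \epsilon-2/n<\mathrm{opt}\le\epsilon\},\qquad a=1-2\epsilon .$$
*Almost all* means all but a fraction tending to zero.

In particular, $\Omega_0$ consists of the data sets that $\mathcal H$ fits exactly. If $2^M=o(n)$ we may take all classifiers as $\mathcal H$, and then opt is the Bayes error of the empirical distribution. Quadratic threshold functions are allowed once $M^2=o(n)$.

Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define the *score*
$$S(x)=\frac1{2\mu}\ln\frac{Q_+(x)}{Q_-(x)}=w_0+\sum_{i\le M}w_ix_i .$$
For $K=0$, naive Bayes is $\mathrm{NB}=\operatorname{sign}S$. Taylor expansion gives $w_i=(1+o(1))\rho_i/(\mu\sigma_i)$, $E_{Q_y}S\to y\mu$ and $\mathrm{Var}_{Q_y}S\to1$. Under $Q_y$ the score is therefore uniformly sub-Gaussian and converges to $N(y\mu,1)$. Under $P_y$, the pair $\xi=(u,S)$ has limiting density
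$$\nu_y(u,s)=q_y(u)\varphi(s-y\mu),$$
where $q_y$ is a product distribution. Integrals over $\xi$ include the sum over $u$. The nominal error is $\epsilon_0=\frac12\int\min_y\nu_y$, which equals $\Phi(-\mu)$ when $K=0$.

Distances $D(\cdot\|\cdot)$ are in nats, and $d(\cdot\|\cdot)$ is the binary case. We set $0^0=1$ and $0\ln0=0$. We use three standard facts.

- A class of VC dimension $o(n)$ has $e^{o(n)}$ patterns on $n$ points, and its errors on an i.i.d. sample of size proportional to $n$ converge uniformly [6].
- On an alphabet of size $o(n)$ there are $e^{o(n)}$ types, and a type $\hat P$ has $P^n$-probability at most $e^{-nD(\hat P\|P)}$. Also, $\mathrm{Bin}(b,p)$ takes the value $j$ with probability at least $e^{-b\,d(j/b\|p)}/(b+1)$ [4].
- A sum of independent centered variables bounded by $B$, with total variance $\sigma^2$, is within $B/\sigma$ of $N(0,\sigma^2)$ in Kolmogorov distance, and within $O(B)$ in $L^1$-Wasserstein distance (Berry-Esseen, [3]).

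## 3 Optimal Error and the Error of Naive Bayes

**Theorem 1.** *Let $K=0$ and $\theta=\mu\sqrt{\pi/2}\,/\,(1-2\epsilon)$.*

*(a) If $\theta\ge1$, then $\mathrm{err}(\mathrm{NB})=\epsilon+o(1)$ on almost all data sets in $\Omega_\epsilon$.*

*(b) If $\theta<1$, there is $c=c(\mu,\epsilon,\kappa)>0$ such that, on almost all data sets in $\Omega_\epsilon$, every linear classifier has error at least $\epsilon+c$. On almost all of them, moreover,*
$$a\,\mathbb P(|G|>t_1)-o(1)\le\mathrm{err}(\mathrm{NB})-\epsilon\le a\,\mathbb P(|G|<t_2)+o(1),\tag{1}$$
*where $t_1,t_2>0$ satisfy $e^{-t_1^2/2}=\frac{1-\theta}2$ and $e^{-t_2^2/2}=\frac{1+\theta}2$.*

The threshold does not depend on $\mathcal H$. Since $D(P_+\|P_-)\to2\mu^2$, naive Bayes is typically optimal at every level $\epsilon$ exactly when the limiting distance between the two product distributions is at least $4/\pi$.

*Example 1.* Let each feature agree with the label on a fraction of about $\frac12+\frac{\mu}{2\sqrt M}$ of each class. For $\mu=1$ the nominal error is 15.9%, but naive Bayes has error $o(1)$ on almost all noise-free data sets. For $\mu=0.7$ its typical error on noise-free data exceeds 1.8%, and it becomes optimal when $\epsilon$ reaches about 6.1%.

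The theorem is proved in Section 5, after we have counted $\Omega_\epsilon$.

## 4 Density of Data Sets

**Theorem 2.** *Let $K=0$. Then $\Pr(\Omega_\epsilon)=e^{-n(I+o(1))}$, where $I$ depends only on $\mu$ and $\epsilon$, and is positive for $\epsilon\ne\epsilon_0$. For $\epsilon<\epsilon_0$,*
$$I=d\big(\epsilon\,\|\,\Phi(-\lambda)\big)-\tfrac12(\mu-\lambda)^2,\tag{2}$$
*where $\lambda=0$ if $\theta\le1$, and otherwise $\lambda>0$ is the unique solution of*
$$\lambda+\varphi(\lambda)\Big(\frac{1-\epsilon}{\Phi(\lambda)}-\frac{\epsilon}{\Phi(-\lambda)}\Big)=\mu .\tag{3}$$
*For $\epsilon\ge\epsilon_0$, we have $I=D(r_\alpha\|N(\mu,1))$ with $r_\alpha$ as in Eqn 7 below. If $2^M=o(n)$, the empirical distribution $\hat P$ of almost every data set in $\Omega_\epsilon$ satisfies $D(\hat P\|P)=I+o(1)$.*

Here $D(\hat P\|P)$ is the distance used in [9], averaged over the two classes. In Example 1 with $\mu=1$ and $\epsilon=0$, it tends to about $0.244$.

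The proof needs six lemmas. The first is an upper bound on counts.

**Lemma 1.** *Let $\mathcal K$ be a class of maps from instances to a finite set, with $e^{o(n)}$ patterns on any $n$ points. For $F\ge0$ put $Z_M(F)=\sum_x\max_v\sum_yP(x,y)F(x,y,v)$. Then, uniformly in $F$ and $\tau$,*
$$\Pr\{\exists f\in\mathcal K:\ \langle\ln F(x,y,f(x))\rangle\ge\tau\}\le e^{o(n)}\big(Z_M(F)e^{-\tau}\big)^n .$$

*Proof:* Draw the examples i.i.d. from $P$ and condition on the instances $x^{(1)},\dots,x^{(n)}$. For one pattern, Markov's inequality gives the bound $e^{-n\tau}\prod_j\max_vE[F(x^{(j)},y,v)\mid x^{(j)}]$. Sum over the patterns and average over the instances. Finally, $P^n$ is constant on $\Omega$, and $P^n(\Omega)\ge(n+1)^{-2(M+K)-1}=e^{-o(n)}$. ■

For a lower bound we must control every example while matching the marginals exactly. The next lemma makes this possible.

**Lemma 2.** *Let $b$ be a power of two. Choose a binary $b\times M$ matrix uniformly among those with given column sums. For each $\eta>0$ and all large $M$, with probability at least $e^{-Cb}$, every row has score within $\eta$ of the average score. The constant $C$ does not depend on $b$, $M$ or the column sums.*

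*Proof:* Consider a block of $m\ge2$ rows that is uniform given its column sums. Pair each row of its first half with a row of its second half. Exchanging the two entries of a pair in one column preserves the distribution. Hence, given the unordered pairs of entries, the difference between the total scores of the halves is a sum of independent random signs. Its coefficients are at most $\max_{i\ge1}|w_i|\le\eta/10$, and its variance is $\sigma^2=O(m)$.

If $\sigma\le\eta/2$, this difference lies in $[-\eta,\eta]$ with probability at least $3/4$. Otherwise Berry-Esseen gives probability at least
$$2\Phi(\eta/\sigma)-1-0.2\,\eta/\sigma\ge0.27\,\eta/\sigma .$$
In both cases the probability is at least $c/\sqrt m$. On this event, the average score of each half is within $\eta/m$ of that of the block.

The event depends only on the column sums of the halves. Given these, the halves are independent and uniform, so we can recurse down to single rows. Each row then deviates by at most $\eta(\frac12+\frac14+\cdots)\le\eta$. The total probability is at least $\prod_{m=2,4,\dots,b}(c/\sqrt m)^{b/m}\ge e^{-Cb}$. ■

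**Definition 3.** A *model* is a pair $R=(R_+,R_-)$ of probability densities of $\xi$ with the same means as $\nu_+,\nu_-$. They must be piecewise continuous in $s$ and bounded by $Ce^{C|s|}\varphi(s)$. Put $D(R\|\nu)=\frac12\sum_yD(R_y\|\nu_y)$ and $\epsilon(R)=\frac12\int\min_yR_y$. A *step classifier* is a function $h(u,s)\in\{\pm1\}$ with finitely many jumps. Its error under $R$, with equally likely labels, is $\mathrm{err}_R(h)$.

**Lemma 3.** *Let $R$ be a model. Let $h$ be a step classifier that, for every $(y,u)$, is correct on a set of positive $R_y(u,\cdot)$-mass. For every $\gamma>0$,*
$$\Pr\{\mathrm{err}(h)\le\mathrm{err}_R(h),\ \ \mathrm{opt}\ge\epsilon(R)-\gamma\}\ge e^{-n(D(R\|\nu)+o(1))}.$$

*Proof:* **Cells.** Cut the space of $(y,u,s)$ at the jumps of $h$ into cells $(y_k,u_k,J_k)$, with $J_k$ an open interval. Keep the cells of mass $\pi_k>0$. Let $r_k$ be the conditional density of $s$ in cell $k$, and $s_k\in J_k$ its mean.

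We may assume that $r_k$ is smooth and compactly supported in $J_k$. To arrange this, truncate, mollify, and restore the mean by a small exponential tilt. This changes $D(R\|\nu)$ and $\epsilon(R)$ arbitrarily little. With $D_k=D(r_k\|N(y_k\mu,1))$,
$$D(R\|\nu)=\sum_k\pi_k\ln\frac{2\pi_k}{q_{y_k}(u_k)}+\sum_k\pi_kD_k .\tag{4}$$

Choose integers $n_k=\pi_kn+o(n)$ as follows. First round the totals for each $(y,u)$, and adjust them by $o(n)$ to match the label counts and strong marginals. This is possible because all these totals have order $n$. Then give each misclassified cell $\lfloor\pi_kn\rfloor$ examples, and distribute the rest among the correct cells. These counts guarantee $\mathrm{err}(h)\le\mathrm{err}_R(h)$.

It suffices to bound from below the $P^n$-probability of lying in $\Omega$ with these counts and with large opt. The number of assignments of examples to cells, times the probability of the assigned labels and strong features, accounts for the first sum in Eqn 4. Fix an assignment. The weak parts of the examples are now independent, with laws $Q_y$.

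Fix a small $\delta>0$ and a power of two $b\in(\delta n/2,\delta n]$. In each class $y$, set aside $b$ examples of one cell $k(y)$ as a *reserve*. Constants $C$ below do not depend on $\delta$.

**The other examples.** Let $\omega_k(s)=r_k(s)/\varphi(s-y_k\mu)$. Draw the remaining examples of cell $k$ from $T_k(x)\propto Q_{y_k}(x)\omega_k(S(x))$, whose normalizing constant tends to 1. Three properties hold with probability tending to 1.

(i) The total log-likelihood ratio against the laws $Q_y$ is at most $n\sum_k\pi_kD_k+\delta n$. This follows from Chebyshev's inequality, since $E_{T_k}\ln\omega_k\to D_k\ge0$ and $\omega_k\ln^2\omega_k$ is bounded.

(ii) Every $f\in\mathcal H$ makes at least $n(\epsilon(R)-3\delta)$ mistakes on these examples. Indeed, since $Q_-=e^{-2\mu S}Q_+$, the Bayes error of the mixture of the labeled $T_k$ with weights $\pi_k$ is a $Q_+$-expectation of a bounded continuous function of $S$. It tends to $\epsilon(R)$. Now apply uniform convergence in each cell.

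(iii) Fix a class $y$ and write $v_i=p_i^y(1-p_i^y)$. Let $\Delta_i$ be the number of ones in column $i$ among its remaining examples, minus $(n/2-b)p_i^y$. Then
$$\Delta_i=-b\,(s_{k(y)}-y\mu)\,v_iw_i+e_i,\qquad\|e\|_2=o(n).\tag{5}$$
To see this, condition on all features but the $i$th and apply Taylor's theorem:
$$\mathrm{Cov}_{Q_y}(x_i,\omega_k(S))=v_iw_i\big(E_{Q_y}\omega_k'(S)+O(|w_i|)\big).$$
Gaussian integration by parts gives $E_{Q_y}\omega_k'(S)\to s_k-y\mu$. Since $\sum_{k:y_k=y}\pi_k(s_k-y\mu)=0$, the vector $E\Delta$ has the form in Eqn 5. The fluctuation satisfies $E\|\Delta-E\Delta\|_2^2\le Mn=o(n^2)$.

**The reserve.** To match the marginals, the reserve of class $y$ needs column sums $bp_i^y-\Delta_i$. These are integers, and they lie in $[0,b]$ because $\max_i|\Delta_i|=o(n)$. Using $d(p'\|p)\le(p'-p)^2/(p(1-p))$ and Eqn 5, their probability is at least
$$(b+1)^{-M}\exp\Big(-\sum_i\frac{\Delta_i^2}{bv_i}\Big)\ge e^{-Cb-o(n)}.$$
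Given these sums, the average score of the reserve is $E_{Q_y}S-\sum_iw_i\Delta_i/b=s_{k(y)}+o(1)$. By Lemma 2, all its scores lie in $J_{k(y)}$ with probability at least $e^{-Cb}$.

Changing measure back by (i), the total probability is at least $\exp(-nD(R\|\nu)-C\delta n-o(n))$. Let $\delta\to0$. ■

**Lemma 4.** $\Pr(\Omega_\epsilon)\ge\Pr\{\mathrm{opt}\le\epsilon\}\Pr\{\mathrm{opt}\ge\epsilon\}/((M+K)n+1)$.

*Proof:* Fix the order of the labels, which does not affect the law of opt. Starting from a uniform data set, shuffle each column within each class by the Fisher-Yates procedure. This takes at most $(M+K)n$ transpositions. Every intermediate data set is uniform, and the last is independent of the first. A transposition alters two examples, so it changes opt by at most $2/n$. A path from $\mathrm{opt}\le\epsilon$ to $\mathrm{opt}\ge\epsilon$ must therefore visit $\Omega_\epsilon$. Take a union bound over the steps. ■

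Let $F(\xi,y,v)\ge0$, with $v=\pm1$, be piecewise continuous and at most $Ce^{C|s|}$. Writing $Q_-=e^{-2\mu S}Q_+$ again shows that
$$Z_M(F)\to Z(F):=\int\max_v\tfrac12\sum_y\nu_y(\xi)F(\xi,y,v)\,d\xi .$$
Let $V(\xi)$ be the set of maximizing $v$.

**Lemma 5.** *Suppose that $Z(F)=1$, that $\langle\ln F(\xi,y,\hat f)\rangle\ge I-o(1)$ uniformly on $\Omega_\epsilon$, and that $\Pr(\Omega_\epsilon)\ge e^{-n(I+o(1))}$. Then $\Pr(\Omega_\epsilon)=e^{-n(I+o(1))}$. If $\psi(\xi,y)$ is piecewise continuous and $O(1+|s|)$, almost all data sets in $\Omega_\epsilon$ satisfy*
$$\langle\psi\rangle\le\int\max_{v\in V(\xi)}\tfrac12\sum_y\nu_yF\psi\,d\xi+o(1).\tag{6}$$

*Proof:* The first claim follows from Lemma 1. Let $\Gamma$ be the integral in Eqn 6. By dominated convergence, $Z(Fe^{t\psi})=1+t\Gamma+o(t)$ as $t\downarrow0$. Given $\gamma>0$, choose $t>0$ with $\ln Z(Fe^{t\psi})<t(\Gamma+\gamma/2)$. By Lemma 1, the fraction of $\Omega_\epsilon$ with $\langle\psi\rangle\ge\Gamma+\gamma$ is at most $e^{-nt\gamma/2+o(n)}$. ■

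**Lemma 6.** *Let $A_+,A_-$ be affine in $\xi$, let $0\le\zeta<1$, and put*
$$F(\xi,y,v)=e^{A_y(\xi)}\zeta^{1[y\ne v]},\qquad L=\ln\frac{\nu_+e^{A_+}}{\nu_-e^{A_-}}.$$
*Let $h\in\mathcal H$ be a step classifier with $hL\ge0$ that, for every $u$, takes each value on some interval. Suppose that $R_y=\nu_yF(\cdot,y,h)$ is a model with $\mathrm{err}_R(h)=\epsilon<\epsilon_0$. Then Lemma 5 applies with $I=D(R\|\nu)$. If $L\ne0$ almost everywhere, each step classifier $h'$ has error $\mathrm{err}_R(h')+o(1)$ on almost all of $\Omega_\epsilon$.*

*Proof:* Since $hL\ge0$ and $\zeta<1$, we have $h(\xi)\in V(\xi)$, so $Z(F)=1$. The marginals determine $\langle A_y(\xi)\rangle$. Hence on $\Omega_\epsilon$,
$$\langle\ln F(\xi,y,\hat f)\rangle\ge\tfrac12\sum_yE_{\nu_y}A_y+\epsilon\ln\zeta-o(1)=D(R\|\nu)-o(1).$$
Lemma 3 for $R$ gives $\Pr\{\mathrm{opt}\le\epsilon\}\ge e^{-n(I+o(1))}$. For $\nu$ it gives $\Pr\{\mathrm{opt}\ge\epsilon\}\ge e^{-o(n)}$. Lemma 4 now supplies the last hypothesis of Lemma 5.

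Where $L\neq0$, the only maximizer is $h(\xi)$. The final claim follows from Eqn 6 with $\psi=\pm1[y\ne h']$. ■

*Proof:* (**Theorem 2**) We construct the relevant model in three cases.

**Case 1: $\theta\le1$.** Here $a\ge\mu\sqrt{\pi/2}>1-2\Phi(-\mu)$, so $\epsilon<\epsilon_0$. Let $g$ equal $+1$ on an interval of Gaussian measure $\frac12$ and $-1$ elsewhere. As the interval moves from the center to $(0,\infty)$, the value $E[Gg(G)]$ moves from $0$ to $\sqrt{2/\pi}$. Choose the interval so that $aE[Gg(G)]=\mu$. Then
$$R_y(s)=\varphi(s)(1+ayg(s))$$
is a model in which the slab $g$ has error $\epsilon$. Lemma 6 applies with $\nu_ye^{A_y}=(1+a)\varphi$, $\zeta=\epsilon/(1-\epsilon)$ and $L=0$. It gives $I=d(\epsilon\|\frac12)-\mu^2/2$.

**Case 2: $\theta>1$ and $\epsilon<\epsilon_0$.** Let $r$ be the mixture of $N(\lambda,1)$ conditioned to be positive, with weight $1-\epsilon$, and conditioned to be negative, with weight $\epsilon$. Its mean is the left side of Eqn 3. It increases strictly with $\lambda$, because both conditional means do. At $\lambda=0$ it is $a\sqrt{2/\pi}<\mu$. At $\lambda=\mu$ it exceeds $\mu$, because $\epsilon<\Phi(-\mu)$. So Eqn 3 has a unique solution, and $0<\lambda<\mu$.

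Put $R_y(s)=r(ys)$. Lemma 6 applies with
$$h=\operatorname{sign}s,\qquad L=2\lambda s,\qquad\zeta=\frac{\epsilon\,\Phi(\lambda)}{(1-\epsilon)\Phi(-\lambda)}<1 .$$
It gives $I=d(\epsilon\|\Phi(-\lambda))+E_r\ln\frac{\varphi(t-\lambda)}{\varphi(t-\mu)}$, which is Eqn 2.

**Case 3: $\epsilon\ge\epsilon_0$.** For $\alpha\ge0$, let $[t]_\alpha$ denote $t$ clipped to $[-\alpha,\alpha]$, and define
$$r_\alpha(t)\propto\varphi(t)\,e^{\lambda(t-[t]_\alpha)} .\tag{7}$$
The mean increases from $0$ to $\infty$ with $\lambda\ge0$, with positive derivative. Fix $\lambda=\lambda(\alpha)$ so that the mean is $\mu$. This choice is continuous in $\alpha$.

For $t>0$ we have $r_\alpha(t)\ge r_\alpha(-t)$, with equality when $t\le\alpha$. Thus $\operatorname{sign}s$ is a Bayes rule for the model $r_\alpha(ys)$, and its error $e(\alpha)$ satisfies $\mu\ge\alpha(1-2e(\alpha))$. Hence $e(\alpha)\to\frac12$ as $\alpha\to\infty$, while $e(0)=\epsilon_0$. Take the largest $\alpha$ with $e(\alpha)=\epsilon$, and put $R_y(s)=r_\alpha(ys)$ and $I=D(R\|\nu)$.

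Applying Lemma 3 with $\alpha'>\alpha$, and letting $\alpha'\downarrow\alpha$, gives $\Pr\{\mathrm{opt}\ge\epsilon\}\ge e^{-n(I+o(1))}$. Applying it to $\nu$ gives $\Pr\{\mathrm{opt}\le\epsilon\}\ge e^{-o(n)}$. By Lemma 4, $\Pr(\Omega_\epsilon)\ge e^{-n(I+o(1))}$.

Let $F=R_y/\nu_y$, which does not depend on $v$. Then $Z(F)=1$ and $\ln F=(\lambda-\mu)ys-\lambda y[s]_\alpha+\text{const}$. Every threshold of $S$ belongs to $\mathcal H$, so on $\Omega_\epsilon$,
$$\langle y[S]_\alpha\rangle=\tfrac12\int_{-\alpha}^{\alpha}\langle y\operatorname{sign}(S-\tau)\rangle\,d\tau\le\alpha a+o(1)=E_R\,y[s]_\alpha+o(1).$$
Also $\langle yS\rangle\to\mu$. Therefore $\langle\ln F\rangle\ge I-o(1)$, and Lemma 5 applies.

**The distance.** In all cases $R\ne\nu$ when $\epsilon\neq\epsilon_0$, so $I>0$. On $\Omega_\epsilon$, Jensen's inequality gives
$$D(\hat P\|P)\ge\langle\ln F(\xi,y,\hat f)\rangle-\ln Z_M(F)\ge I-o(1).$$
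If $2^M=o(n)$, the types with $D(\hat P\|P)\ge I+\gamma$ make up a fraction at most $e^{-n(I+\gamma)+o(n)}$ of $\Omega$. This is negligible compared with $\Pr(\Omega_\epsilon)$. ■

## 5 Classification Error

The first two cases explain the threshold. If the score remains standard normal, labels with optimal error $\epsilon$ can have correlation at most $aE|G|=a\sqrt{2/\pi}$ with it. When the marginals demand less, many labeling rules meet the demand at the same cost. When they demand more, the instances must be stretched along the score, and this costs least when the labeling rule is $\operatorname{sign}S$.

*Proof:* (**Theorem 1**) In Case 2, Lemma 6 gives $\mathrm{err}(\mathrm{NB})=\epsilon+o(1)$. In Case 3, Eqn 6 with $\psi=\pm1[y\ne\operatorname{sign}s]$ gives the same. It remains to treat $\theta\le1$.

**Naive Bayes.** In Case 1 both values of $v$ are maximizers. With $\psi=y\chi(s)$, Eqn 6 reads
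$$\langle y\chi(S)\rangle\le aE|\chi(G)|+o(1).$$
Take $\chi(s)=\pm(\operatorname{sign}s-s/t)$ for $t>0$. Direct integration gives
$$E|\chi(G)|=2\,\mathbb P(|G|<t)-1+\frac{\sqrt{2/\pi}}t\big(2e^{-t^2/2}-1\big).$$
Now use $\langle y\operatorname{sign}S\rangle=1-2\,\mathrm{err}(\mathrm{NB})$ and $\langle yS\rangle\to\mu=a\theta\sqrt{2/\pi}$. With the plus sign and $t=t_1$, the terms in $1/t$ cancel and we obtain the lower bound in Eqn 1. The minus sign and $t=t_2$ give the upper bound.

If $\theta=1$, the minus sign gives $\mathrm{err}(\mathrm{NB})\le\epsilon+a\,\mathbb P(|G|<t)+o(1)$ for every $t>0$. Since $\mathrm{err}(\mathrm{NB})\ge\mathrm{opt}$, this completes (a).

**Uniform estimates.** Let $\theta<1$, and let $\bar Q$ be the product distribution with marginals $\bar p_i$. Define
$$F(x,y,v)=\frac{\bar Q(x)}{Q_y(x)}(1+ayv).$$
Then $Z_M(F)=1$. Since $D(Q_y\|\bar Q)\to\mu^2/2$, we have $\langle\ln F(x,y,\hat f)\rangle\ge I-o(1)$ on $\Omega_\epsilon$.

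Suppose that $|\psi(x,y,v,v')|\le W(x)$, where $E_{\bar Q}e^{W/C}\le2$ for a fixed $C$. Put
$$\Gamma(\psi)=E_{\bar Q}\max_{v,v'}\sum_y\tfrac12(1+ayv)\psi .$$
For small $t>0$ we have $Z_M(Fe^{t\psi})\le1+t\Gamma(\psi)+O(t^2)$, uniformly in $M$ and $\psi$. Apply Lemma 1 to the pairs $(f,h)$ with $f\in\mathcal H$ and $h$ linear. For each $\gamma>0$ it shows that
$$\langle\psi(x,y,\hat f,h)\rangle\le\Gamma(\psi)+\gamma\quad\text{for all linear }h,\tag{8}$$
outside a fraction $e^{-c_\gamma n}$ of $\Omega_\epsilon$. The constant $c_\gamma>0$ does not depend on $\psi$.

Call $\ell=\ell_0+\sum_i\ell_iz_i$ a *unit* function if $\sum_{i\ge0}\ell_i^2=1$. Unit functions are uniformly sub-Gaussian under $\bar Q$. For $\gamma\le\frac14$, take a $\gamma$-net of them of size at most $(3/\gamma)^{M+1}=e^{o(n)}$. Apply Eqn 8 to $\ell^2$, $-|\ell|$ and $(av-y)\ell$ for every $\ell$ in the net, and also to $(y-av)v'$. The last two have $\Gamma=0$.

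The first choice gives $\sup_\ell\langle\ell^2\rangle^{1/2}\le\sqrt{1+\gamma}/(1-\gamma)\le2$, which lets us pass from the net to all unit functions. On almost all of $\Omega_\epsilon$, therefore, every unit $\ell$ and every linear $h$ satisfy
$$\langle\ell^2\rangle\le4,\quad\langle|\ell|\rangle\ge E_{\bar Q}|\ell|-4\gamma,\quad a\langle\hat f\ell\rangle\le\langle y\ell\rangle+5\gamma,\quad\langle yh\rangle\le a\langle\hat fh\rangle+\gamma.\tag{9}$$

**All linear classifiers.** Let $\tau=\max_i|\rho_i|^{1/2}$, and let $\sigma^2$ be the sum of $\ell_i^2$ over the $i\ge1$ with $|\ell_i|\le\tau$. The other coefficients have absolute sum at most $1/\tau$, so
$$\langle y\ell\rangle=\sum_{i\ge1}\ell_i\rho_i\le(\mu+o(1))\sigma+\tau .$$
Condition on the features with large coefficients and apply the Wasserstein form of Berry-Esseen to the rest. Since $E|\sigma G+m|\ge\sigma\sqrt{2/\pi}$ for every $m$, we get $E_{\bar Q}|\ell|\ge\sigma\sqrt{2/\pi}-O(\tau)$. Hence, uniformly in $\ell$,
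$$\langle y\ell\rangle\le a\theta\,E_{\bar Q}|\ell|+o(1).$$
Hölder's inequality also gives $E_{\bar Q}|\ell|\ge(E_{\bar Q}\ell^4)^{-1/2}\ge c_\kappa>0$.

Let $h=\operatorname{sign}\ell$ disagree with $\hat f$ on a fraction $\delta$ of the examples. By Cauchy-Schwarz and Eqn 9,
$$4a\sqrt\delta\ge a\langle|\ell|-\hat f\ell\rangle\ge a(1-\theta)c_\kappa-9\gamma-o(1).$$
For small $\gamma$ this gives $\delta\ge\delta_0:=((1-\theta)c_\kappa/8)^2$. The last inequality in Eqn 9 then gives $\mathrm{err}(h)\ge\epsilon+a\delta_0-\gamma/2$. Taking $\gamma\le a\delta_0$ proves (b). ■

## 6 Strong Features

Naive Bayes can give the wrong weight to a strong feature. Above the same threshold, however, the marginals and $\epsilon$ still determine an optimal linear classifier, whatever the strong marginals are.

**Theorem 3.** *Let $K$ be fixed, $\epsilon<\epsilon_0$, and $\mu>(1-2\epsilon)\sqrt{2/\pi}$. There is a linear classifier, depending only on the marginals and $\epsilon$, whose error is $\epsilon+o(1)$ on almost all data sets in $\Omega_\epsilon$. Its weights on the weak features are proportional to those of naive Bayes.*

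*Proof:* We find the parameters of Lemma 6. Put $N_y=\nu_ye^{A_y}$ and $\zeta=e^{-\beta}$. Over affine $A_\pm$ and $\beta\ge0$, minimize
$$\Psi=\tfrac12\int\big(\max_yN_y+\zeta\min_yN_y\big)-\tfrac12\sum_yE_{\nu_y}A_y+\beta\epsilon .$$
When $\epsilon=0$, set $\zeta=0$ and omit $\beta$.

A minimizer exists. Indeed, the sets $B_y=\{0,1\}^K\times(y\mu-\frac\mu2,y\mu+\frac\mu2)$ are disjoint, so the first term is at least $\frac12\sum_y\int_{B_y}N_y$. The mean $m_y$ of $\nu_y$ is interior to the convex hull of $B_y$. Thus for some $c>0$,
$$\int_{B_y}N_y-E_{\nu_y}A_y\ge c\,e^{A_y(m_y)+c\|\nabla A_y\|}-A_y(m_y),$$
and $\Psi$ is coercive.

At the minimizer $\zeta<1$. Otherwise $\beta=0$, which forces $A_\pm=0$, and there $\partial_\beta\Psi=\epsilon-\epsilon_0<0$. Stationarity in $\beta$ gives
$$\tfrac12\int\zeta\min_yN_y=\epsilon,\tag{10}$$
which also holds when $\epsilon=0$.

Suppose that $L=\ln(N_+/N_-)$ does not depend on $s$. Then $N_y=c_y(u)\varphi(s-m)$ for a common $m$. Varying $A_+$ and $A_-$ by the same affine function shows that the first term of $\Psi$ equals 1 and that $m=0$. Define
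$$U=\tfrac12(1-\zeta)\sum_{u:\,c_+(u)=c_-(u)}c_+(u).$$
By Eqn 10, $a=\frac12\sum_u(\max_yc_y-\zeta\min_yc_y)\ge U$. Now add $tys$ to $A_y$. The right derivative of $\Psi$ at $t=0$ is $U\sqrt{2/\pi}-\mu<0$, a contradiction.

So the affine function $L$ depends on $s$, and it vanishes only on a null set. Hence $\Psi$ is differentiable in $A_\pm$. With $h=\operatorname{sign}L$, stationarity says exactly that $R_y=N_y\zeta^{1[y\ne h]}$ is a model. Eqn 10 says that $\mathrm{err}_R(h)=\epsilon$. Lemma 6 completes the proof. ■

*Example 2.* Take one strong feature, written $z=2u-1$, and let
$$R_y(u,s)\propto\varphi(s)\,e^{y(z+s)}\,1[y(z+s)>0].$$
Choose the marginals to match this pair. The strong feature then agrees with the label on about 93.5% of the examples, and $\mu\approx1.103$. By Lemma 6, $\operatorname{sign}(z+S)$ has error $o(1)$ on almost all noise-free data sets. Naive Bayes is asymptotically $\operatorname{sign}(cz+S)$ with $c\approx1.210$, and the same lemma shows that its error tends to about 1.1%. Thus Theorem 1(a) needs all the features to be weak.

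## 7 Conclusions

A counting argument can explain the success of naive Bayes even when the independence assumption is far from true. Suppose that the features are weak and their squared correlations with the label sum to at least $2/\pi$. Then, whatever error a richer class achieves, naive Bayes matches it on almost all data sets where that error is achieved. The constant $2/\pi$ cannot be lowered. Below the threshold we have shown that every linear classifier is suboptimal, but for naive Bayes we have only the interval in Eqn 1. Its exact error there remains open, as do the cases of unequal class sizes and more than two classes.
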